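# A Short Proof of the Local Optimality of Maximum Entropy Relaxation

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A short proof is given of Pelkowitz's theorem that maximum entropy relaxation estimates the *a posteriori* probabilities of a strictly positive, finite Markov random field with an error of second order in a parameter $c$, when the local characteristics are differentiable in $c$ and the vertices are independent at $c=0$. The proof computes no derivatives. It observes that the true and estimated neighborhood densities have a common lower bound. This gives an explicit error bound for every iterate from the second onward, and for every fixed point. The converse is also proved: among continuous, model-independent estimates of the neighborhood density, only the maximum entropy estimate is locally optimum on all graphs. On a fixed graph there may be others, and these are characterized.**

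## I. Introduction

Probabilistic relaxation estimates the label probabilities at each vertex of a graph by repeatedly combining the estimates held by its neighbors [1]. In a Markov random field (MRF) observed through independent noise, the *a posteriori* probability of a label is an average of known coefficients with respect to the joint *a posteriori* density of the neighbors. Maximum entropy relaxation (MER), introduced by Pelkowitz [2], replaces this unknown density by the product of the current estimates. The same iteration appears as the factorized neighbors algorithm of Rosen-Zvi *et al.* [3], who relate it to the hard-spin mean field equations of statistical physics.

The main theorem of [2] is that MER is locally optimum: in a differentiable family of MRF's whose vertices are independent at $c=0$, its error is of second order in $c$. The argument given there, the only one known to us, first derives the averaging formula through a chain of conditional independence identities [2, (34)–(43)]. It then evaluates and differentiates that formula at $c=0$, does the same for the iteration, and matches the results [2, (24)–(33)]. Strictly speaking, this matches the value and first derivative of each iterate. A quadratic remainder, and the passage to a fixed point, need further justification.

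This paper replaces the two expansions by one comparison. The true neighborhood density and its estimate both dominate the same product, whose missing mass is of first order. The coefficient being averaged varies by an amount that is also of first order. The error is at most the product of these two quantities. The argument needs neither differentiability of the joint density nor convergence of the iteration.

The ingredients are familiar. Extracting the common part of a set of conditional densities is Doeblin's minorization method, which Häggström and Steif [4] applied to MRF's. Our $\epsilon(n)$ is one minus their noise parameter, taken for the *a posteriori* field. Leisink and Kappen [5] bound a marginal by constraining the density of the surrounding vertices, and Mooij and Kappen [6] enclose the true marginal and its belief propagation estimate in a common set. The cancellation of a constant between densities of unit mass is already used in [2, (28)]. What we contribute is the use of minorization to prove the theorem of [2].

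Section II fixes the notation, and Section III derives the error bound. Section IV deduces local optimality and then treats the converse asserted in [2]. The whole proof of the main theorem consists of Theorem 1 and Corollary 1, which rely on no cited result.

## II. Notation and Basic Assumptions

Let $G$ be a finite graph without loops, with vertices $n=1,\dots,N$. Vertex $n$ has a set $B(n)$ of $M(n)$ neighbors and a label $x(n)\in\{1,\dots,K\}$, where $K\ge2$. We write $X$ for the configuration of all the labels, $X(n)$ for the labels other than $x(n)$, and $Z[n]$ for the labels on $B(n)$. When $n$ is understood, $Z[n]$ is shortened to $Z$, with components $z(m)$. A clique is a set of mutually adjacent vertices.

As in [2], every MRF is assumed to be strictly positive, so that

$$P\{X\}>0,\qquad P\{x(n)=j\mid X(n)\}=P\{x(n)=j\mid Z[n]\}.$$

Each label is observed through its own independent noise. Let $L(n,j)=P\{y(n)\mid x(n)=j\}$ be the likelihood of the observation $y(n)$. We fix observations $Y$ such that, for each $n$, some $L(n,j)$ is nonzero. This holds with probability one. The *a posteriori* measure $Q=P\{\cdot\mid Y\}$ then satisfies

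$$Q\{X\}\ \propto\ P\{X\}\prod_n L(n,x(n)).\tag{1}$$

Define the coefficients

$$A(n,j;Z)=\frac{L(n,j)\,P\{x(n)=j\mid Z\}}{\sum_k L(n,k)\,P\{x(n)=k\mid Z\}},\tag{2}$$

which are nonnegative and sum to one over $j$. For a collection $p$ of probability vectors $p(m,\cdot)$, put $P_{ME}\{Z;p\}=\prod_{m\in B(n)}p(m,z(m))$. Starting from an arbitrary collection $p_0$, MER computes

$$p_{t+1}(n,j)=\sum_Z A(n,j;Z)\,P_{ME}\{Z;p_t\}.\tag{3}$$

## III. Derivation of the Error Bound

We measure the dependence of a vertex on its neighbors by setting

$$a(n,j)=\min_Z A(n,j;Z),\qquad \epsilon(n)=1-\sum_j a(n,j).$$

The differences $A(n,j;Z)-a(n,j)$ are nonnegative and sum over $j$ to $\epsilon(n)$. Each of them therefore lies in $[0,\epsilon(n)]$.

*Theorem 1:* Under the assumptions of Section II, for every $p_0$ and every $t\ge2$,

$$\bigl|p_t(n,j)-Q\{x(n)=j\}\bigr|\ \le\ \epsilon(n)\sum_{m\in B(n)}\epsilon(m).\tag{4}$$

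In particular, the bound holds at every fixed point of (3).

*Proof:* With $X(n)$ held fixed, (1) is proportional, as a function of $x(n)=j$, to the numerator of (2). Hence

$$Q\{x(n)=j,\,X(n)\}=A(n,j;Z[n])\,Q\{X(n)\}.\tag{5}$$

Summing (5) at a vertex $m$ gives $Q\{x(m)=k,\,H\}\ge a(m,k)\,Q\{H\}$ for any event $H$ determined by the other labels. Apply this to the neighbors of $n$, one at a time, to get

$$Q\{Z\}\ \ge\ W(Z),\qquad\text{where } W(Z)=\prod_{m\in B(n)}a(m,z(m)).\tag{6}$$

We also have $P_{ME}\{Z;p_{t-1}\}\ge W(Z)$, because (3) makes each $p_{t-1}(m,k)$ an average of the coefficients $A(m,k;\cdot)$. Both densities thus exceed $W$ by the same total mass,

$$r=1-\prod_{m\in B(n)}(1-\epsilon(m))\ \le\ \sum_{m\in B(n)}\epsilon(m).$$

By (3) and (5), $p_t(n,j)$ and $Q\{x(n)=j\}$ are the averages of $A(n,j;Z)$ under these two densities. Subtracting the constant $a(n,j)$ does not change the difference of the averages, so

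$$\begin{aligned}p_t(n,j)-Q\{x(n)=j\}={}&\sum_Z\bigl[A(n,j;Z)-a(n,j)\bigr]\bigl[P_{ME}\{Z;p_{t-1}\}-W(Z)\bigr]\\&-\sum_Z\bigl[A(n,j;Z)-a(n,j)\bigr]\bigl[Q\{Z\}-W(Z)\bigr].\end{aligned}\tag{7}$$

Each of the two sums lies in $[0,\epsilon(n)r]$, which proves (4). ∎

*Example 1:* Consider the triangle studied in [2], with labels $\pm1$ and

$$P\{X\}\propto\exp\bigl[-b\,\bigl(x(1)x(2)+x(2)x(3)+x(3)x(1)\bigr)\bigr].$$

Here $A(n,+1;Z)$ is the logistic function evaluated at $\lambda-2bs$, where $\lambda$ is the log likelihood ratio at $n$ and $s\in\{-2,0,2\}$ is the sum of the other two labels. With two labels, $\epsilon(n)$ is the maximum of this coefficient minus its minimum. The logistic function has slope at most $1/4$, so $\epsilon(n)\le2|b|$. The error for $t\ge2$ is therefore at most $8b^2$, whatever the observations.

*Example 2:* The right side of (4) cannot be multiplied by any universal constant less than one. Let $G$ be a single edge, with $K=2$ and $L\equiv1$. Let the labels be successive states of a stationary Markov chain that moves to state 1 with probability $s+\epsilon$ from state 1, and with probability $s$ from state 2. Assume $s,\epsilon>0$ and $s+\epsilon<1$. The chain is reversible, so $\epsilon(1)=\epsilon(2)=\epsilon$. The true probability of label 1 is $s/(1-\epsilon)$. Starting from $p_0(1,1)=p_0(2,1)=1$, MER iterates the map $u\mapsto s+\epsilon u$. Its error at $t=2$ is $\epsilon^2[1-s/(1-\epsilon)]$, which approaches the bound $\epsilon^2$ as $s\to0$.

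## IV. Local Optimality and Its Converse

Consider now a family of MRF's on $G$, indexed by $c$ in an interval around zero, with the likelihoods held fixed. We call the family *admissible* if its local characteristics $P\{x(n)=j\mid Z;c\}$ are differentiable at $c=0$, and reduce there to values $P\{x(n)=j;0\}$ that do not depend on $Z$. This includes every family considered in [2, Sec. IV].

At $c=0$ the coefficient (2) does not depend on $Z$, and we denote it by $q(n,j)$. Since the local characteristics are positive and finite in number,

$$\delta(c)=\max_{n,j,Z}\left|\log\frac{P\{x(n)=j\mid Z;c\}}{P\{x(n)=j;0\}}\right|=O(|c|).$$

*Corollary 1 (Local Optimality):* For an admissible family, every MER iterate with $t\ge2$, and every fixed point, satisfies

$$\bigl|p_t(n,j)-P\{x(n)=j\mid Y;c\}\bigr|\ \le\ 4M(n)\,\delta(c)^2=O(c^2).\tag{8}$$

The bound does not depend on $t$, $p_0$, or $Y$.

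*Proof:* In passing from $0$ to $c$, the numerator and denominator of (2) are each multiplied by a factor between $e^{-\delta}$ and $e^{\delta}$. Hence $a(n,j)\ge e^{-2\delta}q(n,j)$, and $\epsilon(n)\le1-e^{-2\delta}\le2\delta$ for every $n$. Now apply (4). ∎

This completes the proof of the main theorem.

Pelkowitz also considers replacing $P_{ME}$ in (3) by another estimate, and asserts that no other estimate is correct to first order for all models. Define a *rule* to be a choice, for each $n$, of a probability density $\hat P\{Z;p\}$ that depends continuously on the vectors $p(m,\cdot)$, $m\in B(n)$, and does not depend on the model or the observations. Continuity takes the place of the differentiability used implicitly in [2, (32)].

The next step follows [2, (31), (32)], using difference quotients. For any rule,

$$p_{t+1}(n,j)-q(n,j)=\sum_Z\bigl[A(n,j;Z;c)-q(n,j)\bigr]\hat P\{Z;p_t\}.\tag{9}$$

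Thus, for $t\ge1$, $p_t$ equals $q$ at $c=0$ and tends to $q$ as $c\to0$. By (5), $q$ is also the true value at $c=0$. Let a prime denote the derivative with respect to $c$ at zero. Dividing (9) by $c$ shows that $p_t'(n,j)=\sum_Z A'(n,j;Z)\hat P\{Z;q\}$ for every $t\ge2$. By (8), the true probability has the same derivative as the MER iterates. Hence, for $t\ge2$,

$$\lim_{c\to0}\frac{p_t(n,j)-P\{x(n)=j\mid Y;c\}}{c}=\sum_Z A'(n,j;Z)\bigl[\hat P\{Z;q\}-P_{ME}\{Z;q\}\bigr].\tag{10}$$

We call a rule *locally optimum on $G$* if (10) vanishes for all $n$ and $j$, all admissible families, and all likelihoods.

*Theorem 2:* A rule, continuous and model-independent as above, is locally optimum on $G$ if and only if, for every $n$ and $p$, the densities $\hat P\{\cdot\,;p\}$ and $P_{ME}\{\cdot\,;p\}$ have the same marginal on every clique $C\subseteq B(n)$.

*Proof of necessity:* By continuity, we may assume that all entries of $p$ are positive. Fix a labeling of $C$, and let $I(Z)$ be one if $Z$ agrees with it and zero otherwise. Take $L\equiv1$ and

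$$P\{X;c\}=\bigl[p(n,x(n))+c\,g(x(n))\,I(Z[n])\bigr]\prod_{m\ne n}p(m,x(m)),$$

where $g(1)=1$, $g(2)=-1$, and $g(j)=0$ for $j>2$. For small $|c|$ this is a positive probability density. It is an MRF on $G$, since the first factor involves only the clique $C\cup\{n\}$ and each other factor involves one vertex. The family is admissible, with $q=p$ and $A'(n,1;Z)=I(Z)$. For $j=1$, the right side of (10) is therefore the difference of the two marginals at the chosen labeling. ∎

On a complete graph we may take $C=B(n)$, which forces $\hat P=P_{ME}$. Complete graphs supply neighborhoods of every size. Consequently, a continuous estimate that depends only on the list of neighboring vectors, and is locally optimum on all graphs, must be the maximum entropy estimate. This is the converse asserted in [2].

The sufficiency half of Theorem 2 is not needed for any claim of [2], and is proved in the Appendix. It shows that the converse does not hold on every fixed graph.

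*Example 3:* Let $K=2$, and let $G$ have no triangles, as in the square lattice with four nearest neighbors. The nonempty cliques in $B(n)$ are single vertices, so every rule with the correct univariate marginals is locally optimum. For instance, let $\hat P$ be the density obtained by drawing one uniform variable $\xi\in[0,1]$ and giving label 1 to exactly those neighbors $m$ for which $\xi\le p(m,1)$. This rule is continuous, and it differs from MER whenever $M(n)\ge2$.

## V. Conclusion

The local optimality of MER follows from a lower bound shared by the true neighborhood density and its estimate. The resulting inequality (4) holds for any strictly positive finite MRF observed through independent noise, and involves only the coefficients at a vertex and its neighbors. For an admissible family it gives a quadratic error from the second iteration onward, uniformly in the observations and the initial probabilities.

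The convergence criteria announced in [2] were deferred there to a separate paper. They are neither used nor treated here.

## Appendix A
## Proof of Sufficiency in Theorem 2

We use the Hammersley–Clifford theorem in the following form [7], [8]. Let $X^F$ agree with $X$ on the vertex set $F$ and have label 1 elsewhere. For a strictly positive MRF on a finite graph,

$$\log\frac{P\{X\}}{P\{X^\emptyset\}}=\sum_{D\text{ a clique}}V_D(X),\qquad V_D(X)=\sum_{F\subseteq D}(-1)^{|D|-|F|}\log\frac{P\{X^F\}}{P\{X^\emptyset\}}.$$

The function $V_D$ depends only on the labels in $D$. By changing one label at a time, each ratio $P\{X^F\}/P\{X^\emptyset\}$ can be written as a product of ratios of local characteristics. In an admissible family, every $V_D$ is therefore differentiable at $c=0$.

Fix $n$, and let $U(j,Z)$ be the sum of the $V_D$ over the cliques containing $n$, evaluated at $x(n)=j$ and $Z[n]=Z$. Then

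$$A(n,j;Z)=\frac{L(n,j)\,e^{U(j,Z)}}{\sum_k L(n,k)\,e^{U(k,Z)}},$$

and so

$$A'(n,j;Z)=q(n,j)\Bigl[U'(j,Z)-\sum_k q(n,k)\,U'(k,Z)\Bigr].$$

This is a sum of functions, each of which depends on $Z$ only through one clique $D\setminus\{n\}\subseteq B(n)$. If $\hat P$ and $P_{ME}$ have the same marginals on all such cliques, each function has the same average under both densities. Hence (10) vanishes. ∎
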